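# When Model Intervention Loses Its Causal Interpretation: Sharp Thresholds under Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model is often explained by changing one feature and recording how the prediction moves. With unobserved variables, this can credit features that have no causal link to the outcome. We determine when such false linkages take over the explanation in a large random causal graph. First, there is an explicit critical edge density. Below it, the Bayes model flags boundedly many features, and an independence test removes the false ones. Above it, with probability bounded away from zero, a constant fraction of all features is flagged and the test fails. Second, in linear Gaussian networks of large average degree, we find in closed form the largest share of attribution that an accurate model can give to causally linked features. The share reaches zero at an explicit threshold. Beyond it, *every* model with vanishing excess risk, linear or not, gives almost all its attribution to features that are independent of the outcome. Finally, testing for independence before fitting removes all false linkages and recovers the true effect of every observed direct cause, whichever variables are unobserved.

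## 1 Introduction

Users who inspect a model usually hope to learn what drives the outcome. Explanation methods with causal guarantees typically ask for a causal graph [4, 9, 10], which these users seldom have.

Cheng et al. [1] asked what can be concluded without a graph, knowing only that the outcome causes no feature. They studied the average model intervention effect (AMIE), which they link to direct causes of the outcome and to activators and proxies of unobserved direct causes. Other features can also be flagged. They proposed removing some of these by a marginal independence test, and argued from small random graphs that the rest, which they attribute to inducing paths, are rare. Work on suppressor variables [2, 3, 4] reaches a more pessimistic view from small examples in which an optimal model must use a feature independent of the outcome.

Neither line of work says which behaviour is typical of a large system. We answer this for random graphs with randomly unobserved nodes, the setting suggested by the experiments of [1]. Both behaviours occur, and sharp thresholds separate them. Section 3.4 and Appendix C give further comparisons. The contributions are as follows.

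1. We find the exact density at which false linkages go from boundedly many to linearly many. It is also the density at which the test of [1] stops working (Theorem 1).
2. We find the exact limit that predictive accuracy places on the causal share of an explanation, and the threshold at which that share vanishes (Theorem 2).
3. We show that screening before fitting restores a causal interpretation, up to logarithmic average degree (Theorem 3).

## 2 Preliminaries and problem definition

The causal DAG $G$ has nodes $V=\{1,\dots,n\}$ and an outcome node $0$, written $Y$. Each edge $u\to v$ with $u>v\ge0$ is present independently with probability $c/n$. Thus $Y$ has no children, and the average degree is $c$. Each node of $V$ is independently *hidden* with probability $q\in(0,1)$, and $p=1-q$. The hidden nodes form $H$, and the *features* form $O=V\setminus H$. Appendix A collects background facts.

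A model is a function $f$ of $X_O$. The *Bayes model* is $f^*=\mathbb E[Y\mid X_O]$.

**Definition 1 (AMIE and attribution mass).** For binary features, following [1],
$$\operatorname{AMIE}_j(f)=\mathbb E[f(1,X_{O\setminus j})-f(0,X_{O\setminus j})].$$
For real features we use a unit shift, $\operatorname{AMIE}_j(f)=\mathbb E[f(X_j+1,X_{O\setminus j})-f(X_O)]$. The *mass* of a set $J$ of features is $\mu_f(J)=\sum_{j\in J}|\operatorname{AMIE}_j(f)|$.

**Definition 2 (Linked features and false linkages).** A *trek* is a path without colliders. Let $S$ be the set of features joined to $Y$ by a trek. A feature is *linked* if some such trek has only hidden interior nodes, and $L\subseteq S$ is the set of linked features. A feature outside $L$ with non-zero AMIE is a *false linkage*.

The set $L$ contains the direct causes, activators and proxies of [1], and also allows longer hidden chains. Features outside $S$ are independent of $Y$. Under faithfulness, the marginal independence test retains exactly $S$.

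We consider two kinds of mechanism.

* **Generic binary.** All variables are binary. The conditional probability tables are strictly positive and lie outside a Lebesgue-null set.
* **Linear Gaussian.** Every node, including $Y$, satisfies $X_v=\sum_{u\to v}w\,\xi_{uv}X_u+\varepsilon_v$, with $w>0$ and independent standard normal noises. The $\xi_{uv}$ are independent copies of a fixed, bounded, symmetric variable $\xi$ with $\mathbb E|\xi|=1$.

AMIE and risk are computed within a given network. The probabilities in the theorems refer to the random network and any randomness in training.

## 3 Linking AMIE with causality in large networks

The proofs are in Appendix B.

### 3.1 When false linkages become numerous

Let $F=\{j:\operatorname{AMIE}_j(f^*)\ne0\}$ be the flagged set. The procedure of [1] outputs $F\cap S$. Define $c^*(q)$ as the time at which the solution of
$$z'(r)=\sigma(r)+2qz+qz^2,\qquad z(0)=0,\qquad \sigma(r)=\frac{pe^r}{q+pe^r},\tag{1}$$
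becomes infinite.

**Theorem 1 (The threshold for false linkages).** *Consider generic binary mechanisms, fix $c$ and $q$, and let $n\to\infty$.*

*(a) If $c<c^*(q)$, then $|F|$ is bounded in probability and $\Pr(F\cap S=L)\to1$.*

*(b) For every $c_1>c^*(q)$ there is $\delta>0$ such that, for all $c\ge c_1$,*
$$\liminf_n\Pr\big(|F\setminus S|\ge\delta n\ \text{ and }\ F\cap S\ne L\big)\ge(1-e^{-\delta c})^2.$$

Put $\omega=\sqrt{q(1-2q)}$ and
$$\lambda^*(q)=\int_0^\infty\frac{dz}{p+2qz+qz^2}=\frac{\arctan(\omega/q)}{\omega}.$$
Expressions in $\omega$ are read by continuity at $q=1/2$, and with imaginary $\omega$ for $q>1/2$. Since $p\le\sigma\le1$, comparison in (1) gives
$$\frac{\arccos\sqrt q}{\sqrt{pq}}\le c^*(q)\le\lambda^*(q).\tag{2}$$
Both bounds are asymptotic to $\pi/(2\sqrt q)$ as $q\to0$. A hidden fraction of order $1/c^2$ therefore triggers the transition, although most nodes then have no hidden neighbour.

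### 3.2 When false linkages carry the attribution

Theorem 1 counts non-zero effects of one ideal model. Those effects might be negligible in total, or another good model might avoid them. The next theorem settles both points.

Call a sequence of models $f_n$ *accurate* if its excess risk $\mathbb E(f_n-f^*)^2$ tends to zero in probability as $n\to\infty$. The models may be nonlinear and may be built with full knowledge of the network. The relevant parameter is $cw$, the expected total absolute weight entering $Y$. We keep $cw^2$ bounded, which keeps the expected variance of $Y$ bounded.

**Theorem 2 (Accuracy limits the causal share).** *Consider linear Gaussian mechanisms and fix $q$. Let $w=w(c)$ be such that $cw^2$ is bounded and $cw\to\lambda\in(0,\infty]$ as $c\to\infty$.*

*(a) Suppose $\lambda<\lambda^*(q)$. As $n\to\infty$ and then $c\to\infty$, in probability,*
$$\mu_{f^*}(L)\to\frac{p(e^{2q\lambda}-1)}{2q},\qquad \mu_{f^*}(O)\to\frac{p}{\omega\cot(\omega\lambda)-q}.$$
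*Hence the causal share $\mu_{f^*}(L)/\mu_{f^*}(O)$ tends to*
$$\rho(\lambda,q)=\frac{e^{2q\lambda}-1}{2q}\big(\omega\cot(\omega\lambda)-q\big).$$
*In the same limit, every accurate sequence has causal share at most $\rho(\lambda,q)+o(1)$.*

*(b) Suppose $\lambda>\lambda^*(q)$. For every $\epsilon>0$ there is $c_0$ such that, for every fixed $c\ge c_0$, every accurate sequence and every $\eta>0$,*
$$\liminf_n\Pr\big(\mu_{f_n}(S)<\eta\,\mu_{f_n}(O)\big)\ge1-\epsilon.$$

The share $\rho$ tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to\lambda^*$. In (b), the mass goes to features outside $S$, which are independent of $Y$. The variance-preserving scaling $w\propto c^{-1/2}$ has $\lambda=\infty$, so (b) applies to it for *every* hidden fraction $q$.

For linear models, (b) also holds for mean absolute interventional Shapley values. These equal $|\operatorname{AMIE}_j|\,\mathbb E|X_j|$, and $\mathbb E|X_j|$ is at least $\sqrt{2/\pi}$ everywhere and bounded in probability on $S$.

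### 3.3 When features are screened before fitting

Let $S_0$ be the set of features that are marginally dependent on $Y$. The *screened model* is $f^0=\mathbb E[Y\mid X_{S_0}]$. Constructing it requires no causal graph.

**Theorem 3 (Screening restores the link).** *With probability at least $1-4ce^{6c}/n$, the graph $G$ has the following properties, simultaneously for every hidden set and all strictly positive binary or linear Gaussian mechanisms.*

*(a) $\operatorname{AMIE}_j(f^0)=0$ for every feature $j\notin L$.*

*(b) Every observed direct cause $j$ satisfies*
$$\operatorname{AMIE}_j(f^0)=\mathbb E[Y\mid do(X_j=1)]-\mathbb E[Y\mid do(X_j=0)].$$

*(c) For generic binary mechanisms, $\operatorname{AMIE}_j(f^0)\ne0$ for every $j\in L$.*

The probability tends to one whenever $c\le(1/6-\epsilon)\log n$.

### 3.4 Summary of the theoretical results and discussion

| Explanation | Below its threshold | Above its threshold |
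|---|---|---|
| Non-zero AMIEs of $f^*$ (threshold $c^*$) | Boundedly many | Linearly many, with positive probability |
| Fit, then test (threshold $c^*$) | Exactly $L$ | False linkages, with positive probability |
| Best causal share of an accurate model (threshold $\lambda^*$) | $\rho(\lambda,q)$ | Zero |
| Test, then fit (any fixed $c$) | Exactly $L$ | Exactly $L$ |

Inducing paths are indeed rare, as [1] observed. On the event of Theorem 3, each feature outside $L$ is separated from $Y$ by at most one feature, so it has no inducing path to $Y$. The transition comes from chains such as
$$Y\leftarrow U_1\to X_1\leftarrow U_2\to X_2\leftarrow X_3,$$
with $U_1,U_2$ hidden. Here $X_3$ is flagged although it falls in none of the three cases listed in [1]. Above $c^*$ such chains form a giant cluster. The cluster also reaches indirect causes of $Y$, which pass the independence test.

The results have limits. They are asymptotic and leave out the critical points. Theorem 2 concerns linear Gaussian data, and its threshold is sharp in the limit of large degree. It concerns total mass, so a short top-ranked list may remain informative. Theorem 3 uses exact independence information and does not separate proxies from causes.

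## 4 Numerical values

We evaluate the formulas and report no simulations. The experiments in [1] use edge-to-node ratios $d=2,4,6$, which correspond to $c=2d$. The bounds (2) give the following.

| $d$ | $c$ | Subcritical at | Supercritical at |
|---|---|---|---|
| 2 | 4 | $q=10\%$ | $q=12\%$ |
| 4 | 8 | $q=3.0\%$ | $q=3.5\%$ |
| 6 | 12 | $q=1.4\%$ | $q=1.6\%$ |

Those experiments hide roughly 2.5% to 15% of the nodes, so many of their settings become supercritical when the graph is enlarged.

For Theorem 2, take $q=1/2$. Then $\lambda^*=2$ and $\rho=(e^\lambda-1)(1/\lambda-1/2)$. This is about $0.86$, $0.58$ and $0.15$ at $\lambda=1$, $1.5$ and $1.9$.

## 5 Conclusion

In large random causal networks with unobserved variables, the causal interpretation of model intervention breaks down at explicit thresholds. In the linear Gaussian case, better prediction cannot repair it, because accuracy itself forces attribution onto features independent of the outcome. Giving up some accuracy by screening the features before fitting does repair it.

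## References

1. D. Cheng, Z. Xu, J. Li, L. Liu, K. Yu, T. D. Le, J. Liu. Linking model intervention to causal interpretation in model explanation. arXiv:2410.15648, 2024.
2. S. Haufe et al. On the interpretation of weight vectors of linear models in multivariate neuroimaging. *NeuroImage*, 2014.
3. R. Wilming, L. Kieslich, B. Clark, S. Haufe. Theoretical behavior of XAI methods in the presence of suppressor variables. arXiv:2306.01464, 2023.
4. J. Martin, S. Haufe. cc-Shapley: Measuring multivariate feature importance needs causal context. arXiv:2602.20396, 2026.
5. D. Wu, V. Viallon. Considering causality in the construction of molecular signatures of lifestyle exposures. arXiv:2605.26023, 2026.
6. K. A. Chandrasekher, A. El Alaoui, A. Montanari. Imputation for high-dimensional linear regression. arXiv:2001.09180, 2020.
7. W. Chen, M. Drton, A. Shojaie. Causal structural learning via local graphs. arXiv:2107.03597, 2021.
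8. A. G. Reisach, A. Chambaz, G. Blanchard, S. Weichwald. A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288, 2026.
9. T. Heskes, E. Sijben, I. G. Bucur, T. Claassen. Causal Shapley values. *NeurIPS*, 2020.
10. Y. Jung et al. On measuring causal contributions via do-interventions. *ICML*, 2022.
11. S. Lauritzen, A. P. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.
12. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
13. R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2. Cambridge University Press, 2024.
14. S. J. Mason. Feedback theory: further properties of signal flow graphs. *Proc. IRE*, 1956.
15. S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.
16. D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 2007.
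17. B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms*, 2007.
18. T. Richardson. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.*, 2003.
19. D. Malioutov, J. Johnson, A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.
20. A. Montanari. Estimating random variables from random sparse observations. arXiv:0709.0145, 2007.

## Appendix A: Background

A step to a parent is *up* and a step to a child is *down*. The ancestor and descendant sets $\operatorname{An}$ and $\operatorname{De}$ include their arguments. "Tight" means bounded in probability, and "whp" means with probability tending to one.

**A1. Separation.** Nodes $a,b$ are d-connected given $J$ exactly when a path avoiding $J$ joins them in the moral graph of $\operatorname{An}(J\cup\{a,b\})$ [11]. In that case $G$ contains a tree made of one d-connecting path and one directed path from each of its colliders to $J$ [12]. Generic binary mechanisms are faithful [12].

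**A2. Local limit [13].** Give node $v$ the position $v/n$. For fixed $c$, each fixed-radius ball around $Y$, with its orientations, hidden marks and weights, converges in total variation to the corresponding ball of a random tree $\mathbb T$. The root of $\mathbb T$ has position $0$. A node at position $t$ has new parents and children at the points of rate-$c$ Poisson processes on $(t,1)$ and $(0,t)$. The empirical distribution of balls around all nodes converges in probability to that of the same tree with a uniform root position.

We count paths in $\mathbb T$ by the Mecke formula: given a path, the further families attached to its nodes are independent and have their usual laws. The expected number of directed $k$-edge paths into or out of a root is at most $c^k/k!$. So every node has finitely many ancestors and descendants. It follows that $|S|$ is tight, and that whp all treks from $Y$ lie in a ball of tight radius that is a tree.

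**A3. Path expansions.** Let $\Theta$ be the weight matrix of a finite digraph, with $\Delta=\det(I-\Theta)\neq0$. Mason's formula [14] states that
$$(I-\Theta)^{-1}_{st}=\sum_{\pi:s\to t}\Theta(\pi)\,\Delta(\pi)/\Delta.$$
The sum is over self-avoiding walks, $\Theta(\pi)$ is the product of the arc weights, and $\Delta(\pi)$ is the determinant after deleting the vertices of $\pi$. Each determinant is the sum, over families of disjoint cycles, of the product of the negated cycle weights.

If the digraph is acyclic, the minor of $(I-\Theta)^{-1}$ with rows $R$ and columns $Q$ is a signed sum of the weights of vertex-disjoint path systems from $R$ to $Q$. This is the Lindström–Gessel–Viennot lemma; see [15].

**A4. Bernstein approximation [16].** For bounded continuous $h:\mathbb R\to\mathbb R$ and $\eta>0$, some polynomial $P$ satisfies $|P(y)-h(y)|\le\eta e^{|y|}$ for all $y$. Taking even parts gives the same statement on $[0,\infty)$ with the bound $\eta e^{\sqrt x}$.

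## Appendix B: Proofs

Call a path *open* if its interior non-colliders are hidden and its colliders lie in $\operatorname{An}(O\cup\{Y\})$. Call it *plain* if, in addition, all its colliders are observed.

### B.1 Which features are flagged

Averaging can cancel a conditional dependence, so faithfulness alone does not give the following lemma.

**Lemma 1.** *For generic binary mechanisms and $j\in J\subseteq O$, the AMIE of $j$ in the model $\mathbb E[Y\mid X_J]$ is non-zero exactly when $j$ and $Y$ are d-connected given $J\setminus j$.*

*Proof.* D-separation gives zero. Otherwise, since AMIE is a rational function of the tables, one non-zero example suffices.

Take the tree from A1, stopping each directed path at its first node in $J\setminus j$. Set $\Pr(X_v=1\mid\text{parents})=(1+s_v)/4$, where $s_v$ is the sum of the values of the parents of $v$ in this tree. Given $X_{J\setminus j}$, the non-colliders of the connecting path, including its ends, form a chain with positive $2\times2$ interaction matrices.

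An edge between two non-colliders gives a matrix with positive determinant. A collider gives a matrix $\alpha+\alpha'(x+x')$ with $\alpha'\ne0$, whose determinant is $-\alpha'^2$. The conditional table of $(X_j,Y)$ is a product of these matrices and positive diagonal matrices. Its determinant therefore has a non-zero sign that does not depend on $X_{J\setminus j}$. This is the sign of the intervention effect, so the average is non-zero. ∎

Let $\Gamma$ be the undirected graph formed by the edges $u\to v$ with $u\in H$ and $v\in\operatorname{An}(O\cup\{Y\})$. Two hidden nodes adjacent in the moral graph are adjacent in $\Gamma$ or share a child in $\Gamma$. Conversely, an observed interior node of a $\Gamma$-path is a common child of its two hidden neighbours. Lemma 1 and A1 thus give
$$F=\{\text{features that lie in, or have a child in, the }\Gamma\text{-component of }Y\}.\tag{3}$$

### B.2 Counting paths

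Let $\gamma:[0,\infty)\to[p,1]$ be continuous. For pairs $\phi=(\phi_\uparrow,\phi_\downarrow)$ of functions on $[0,1]$, define
$$(\mathcal T\phi)_\uparrow(t)=q\int_t^1(\phi_\uparrow+\phi_\downarrow),\qquad(\mathcal T\phi)_\downarrow(t)=\int_0^t(\gamma\phi_\uparrow+q\phi_\downarrow).$$
Put $g(t)=(1-t,t)$.

**Lemma 2.** *There is a unique $\ell>0$ for which the solution of $z'=\ell(\gamma+2qz+qz^2)$, $z(0)=0$, blows up at time $1$. For a constant $C=C(\gamma,q)$ and all $k\ge0$,*
$$C^{-1}\ell^{-k}g\le\mathcal T^kg\le C\ell^{-k}g.$$

*Proof.* In the variable $\arctan z$, the equation has a continuous, strictly positive right side on $[0,\pi/2]$. The blow-up time is therefore continuous and strictly decreasing in $\ell$, and it runs from $\infty$ to $0$.

With this $\ell$, solve
$$\phi_\uparrow'=-\ell q(\phi_\uparrow+\phi_\downarrow),\qquad\phi_\downarrow'=\ell(\gamma\phi_\uparrow+q\phi_\downarrow),\qquad\phi(0)=(1,0).$$
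The ratio $\phi_\downarrow/\phi_\uparrow$ equals $z$, so $\phi_\uparrow$ first vanishes at $1$. Hence $\ell\mathcal T\phi=\phi$. Both derivatives are non-zero throughout $[0,1]$, so $\phi$ lies between two positive multiples of $g$. Positivity of $\mathcal T$ completes the proof. ∎

In $\mathbb T$, a hidden node at position $t$ has no observed descendant with probability $\tau(ct)$, where $\tau(r)=\exp(-\int_0^r(1-q\tau))$. The solution is $\tau(r)=1/(q+pe^r)$. So a collider at $t$ is allowed on an open path with probability $1-q\tau(ct)=\sigma(ct)$. On a plain path it is allowed with probability $p$. We use two choices of $\gamma$.

* For open paths, $\gamma(t)=\sigma(ct)$. Substituting $r=ct$ shows that $c-\ell$ has the sign of $c-c^*$.
* For plain paths, $\gamma=p$ and $\ell=\lambda^*$.

Fix a root position $t$ and a first direction. Let $Z_k$ count the $k$-edge paths of either kind, each weighted by $\prod|\xi_e|$; take $|\xi|=1$ for an unweighted count. With $m=c/\ell$,
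$$\mathbb EZ_k=c^k(\mathcal T^{k-1}g)_{\text{direction}}(t),\qquad\operatorname{Var}Z_k\le Cm^{2k}\sum_{i=1}^k(\mathbb E\xi^2/m)^i.\tag{4}$$

The mean follows by integrating over successive positions. For the variance, pairs of paths with different first edges contribute $(\mathbb EZ_k)^2$ to the second moment. For pairs sharing exactly $i\ge1$ edges, drop the condition at the last shared node. The other conditions concern distinct marks and disjoint subtrees, because the children of any other collider lie off both paths. By Lemma 2, these pairs contribute at most $C(m\mathbb E\xi^2)^im^{2(k-i)}$.

The same variance bound holds for any subfamily specified by directions and marks along the path.

### B.3 Proof of Theorem 1

**(a)** Here $m<1$, so $\mathbb T$ has finitely many open paths from $Y$ almost surely. Every $\Gamma$-path is open. The component in (3), its parents and all treks from $Y$ are therefore determined by a finite ball.

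By A2, $|F|$ is tight, and whp these objects lie in a ball of $G$ that is a tree. A feature of $F\cap S$ has both an open path and a trek to $Y$ in this ball. The two coincide, so the feature is in $L$. The inclusion $L\subseteq F\cap S$ always holds.

**(b)** We first work in $G-Y$ and use sprinkling, as in [17]. Choose $c'\in(c^*,c_1)$. Expose the edges in three independent rounds of densities $c',\epsilon,\epsilon$, where $\epsilon=(c_1-c')/2$. Their union can be coupled inside the graph of density $c$, and adding edges only enlarges $\Gamma$.

At density $c'$ we have $m>1$. Take a hidden root with position in $[1/2,1]$ and a first step down. By (4) and Cauchy–Schwarz, $\Pr(Z_k>0)$ is bounded below uniformly in $k$. So with positive probability there is an infinite open path. Every edge of this path has a hidden tail. Every head is an ancestor of one of its colliders, because directed paths are finite. Thus the path lies in $\Gamma$.

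By A2 there is consequently $\theta>0$ such that, for each fixed $s\ge2$, whp at least $\theta n$ hidden nodes lie in $\Gamma$-components with at least $s$ hidden nodes. Any new edge between two of these nodes belongs to $\Gamma$.

Suppose that after the second round no component contains $\theta n/3$ of them. Then the at most $n/s$ old components split into two groups, each with at least $\theta n/3$ of these nodes, with no new edge between the two sets of nodes. This has probability at most $2^{n/s}e^{-\epsilon\theta^2n/9}$, which tends to zero for large $s$. So whp one component contains a set $U$ of at least $\theta n/3$ hidden nodes.

In the third round, each feature independently becomes adjacent to $U$ with probability at least $1-e^{-\epsilon\theta/3}$. The set $U_1$ of these features has linear size whp.

The sets $U$ and $U_1$ do not depend on edges between two features. Each node in the lower-numbered half of $U_1$ independently has a parent in the other half with probability bounded below. So the set $U_2$ of features with a parent in $U_1$ also has linear size whp. Choose $\delta=\delta(c_1,q)$ so that whp all three sets have at least $2\delta n$ nodes.

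Now expose the parents of $Y$. With probability at least $(1-e^{-\delta c})^2$, there is one in $U$ and one in $U_2$. The first gives $U_1\subseteq F$ by (3), so $|F\setminus S|\ge\delta n$ whp. The second gives a path $j\to i\to Y$ with $j\in U_1$ and $i$ observed. Thus $j\in F\cap S$. By A2, whp this is the only trek from $j$ to $Y$, so $j\notin L$. ∎

### B.4 A path expansion for the Bayes model

We turn to linear Gaussian mechanisms. Let $|\xi|\le B$ and $\kappa=cw^2\mathbb E\xi^2$. Let $W=(w_{uv})$ be the weight matrix on $V$, and $b$ the vector of weights into $Y$. Put
$$M=(I-W)_{H,V},\qquad K=MM^\top,\qquad N=(I-W_{HH})^{-1},\qquad\Sigma=N^\top N.$$
Since $K=\Sigma^{-1}+W_{HO}W_{HO}^\top$, we have $0\prec K^{-1}\preceq\Sigma$.

Write $f^*=\beta^\top X$ with $\beta_H=0$, so that $\operatorname{AMIE}_j(f^*)=\beta_j$. The residual is $\varepsilon_Y+e^\top\varepsilon$, where
$$\beta=b-(I-W)e.\tag{5}$$
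Least squares minimises $\|e\|$ subject to $Me=b_H$. Hence $e=M^\top a$ with $a=K^{-1}b_H$. For $h\in H$ and $z\in O$, these equations read
$$e_h=b_h+\sum_vw_{hv}e_v,\qquad a_h=e_h+\sum_{u\in H}w_{uh}a_u,\qquad e_z=-\sum_{u\in H}w_{uz}a_u.$$

We represent them by a *state graph*. Every node $v$ has a state $v^\uparrow$ carrying $e_v$, where $e_Y=1$. Every hidden node $h$ also has a state $h^\downarrow$ carrying $a_h$. For $u,h\in H$, $z\in O$ and $v\in V\cup\{Y\}$, the arcs and their weights are
$$v^\uparrow\xrightarrow{\,w_{uv}\,}u^\uparrow,\qquad h^\uparrow\xrightarrow{\,1\,}h^\downarrow,\qquad u^\downarrow\xrightarrow{\,w_{uh}\,}h^\downarrow,\qquad u^\downarrow\xrightarrow{\,-w_{uz}\,}z^\uparrow.$$

A *route* to a feature $j$ is a self-avoiding walk from $Y^\uparrow$ of one of two types. It may end at $j^\uparrow$, in which case its weight is negated. Or it may end at $v^\uparrow$ for a child $v$ of $j$, and then take a final step to $j$ of weight $w_{jv}$. By (5) and A3,
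$$\beta_j=\sum_{\text{routes }\pi\text{ to }j}\operatorname{wt}(\pi)\,\Delta(\pi)/\Delta.\tag{6}$$

**Lemma 3.** *We have $\Delta=\det K>0$. If $Q_\uparrow$ and $Q_\downarrow$ are the sets of hidden nodes whose up and down states a route $\pi$ visits, then*
$$|\Delta(\pi)|/\Delta\le\tfrac12\big(\det\Sigma_{Q_\uparrow Q_\uparrow}+\det\Sigma_{Q_\downarrow Q_\downarrow}\big).$$

*Proof.* Let $O'$ be the set of features whose states $\pi$ does not visit. For $J\subseteq H$, let $A_J=(I-W_{JJ})^{-1}W_{JO'}$, padded with zero rows outside $J$. The hidden states induce an acyclic digraph. Eliminating them by a Schur complement gives
$$\Delta(\pi)=\det\big(I+A_{H\setminus Q_\uparrow}^\top A_{H\setminus Q_\downarrow}\big).$$
By Cauchy–Binet and Cauchy–Schwarz, its absolute value is at most the geometric mean of the two determinants $\det(I+A_J^\top A_J)$. Since $\det(I-W_{JJ})=1$,
$$\det(I+A_J^\top A_J)=\det\big((I-W_{JJ})(I-W_{JJ})^\top+W_{JO'}W_{JO'}^\top\big)\le\det K_{JJ}.$$
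With no states deleted, the same computation gives $\Delta=\det K$. For $J=H\setminus Q$, Jacobi's identity gives $\det K_{JJ}/\det K=\det(K^{-1})_{QQ}\le\det\Sigma_{QQ}$. The arithmetic–geometric mean inequality finishes the proof. ∎

For a path $\pi$, let $D(\pi)$ be the sum of $\prod_{e\in P}w_e^2$ over all directed paths $P$ that have at least one edge and meet $\pi$.

**Lemma 4.** *Suppose all hidden nodes lie within distance $R$ of $Y$, and the ball of radius $R+2$ is a tree. If $\pi$ is a plain path from $Y$ to a feature $j$, then, with $D$ computed in that ball,*
$$|\beta_j|\ge e^{-D(\pi)}\prod_{e\in\pi}|w_e|.$$

*Proof.* A self-avoiding walk from $h^\uparrow$ to $h^\downarrow$ either uses the direct arc, or moves to a parent and must return along the same edge. By induction, it goes up a directed path and back, and has weight $\prod w_e^2$.

Every cycle contains an observed state, which it leaves and re-enters along the same edge. Cycles therefore correspond to distinct directed paths, and have weights $-\prod w_e^2$. All terms in the cycle expansions of A3 are thus non-negative. Separating the cycles that meet $\pi$, we obtain for the route that follows $\pi$
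$$\Delta\le\Delta(\pi)\prod_{P\text{ meets }\pi}\Big(1+\prod_{e\in P}w_e^2\Big)\le\Delta(\pi)e^{D(\pi)}.$$

It remains to exclude cancellation in (6). A route cannot traverse an edge twice in the same direction. Any route to $j$ therefore follows $\pi$ with closed detours, each using both states of a hidden node $h$ of $\pi$. A detour from $h^\downarrow$ to $h^\uparrow$ would make $h$ a collider of $\pi$, which is impossible on a plain path. A detour from $h^\uparrow$ to $h^\downarrow$ has non-negative weight. So no two terms of (6) have opposite signs. ∎

### B.5 Locality

Let $\beta^R$ and $e^R$ be the quantities above when all hidden nodes at distance greater than $R$ from $Y$ are revealed.

**Lemma 5.** *Fix $c,w,k$, and take all sums over the features within distance $k$ of $Y$.*

*(a) $\sum|\beta_j|$ is tight.*

*(b) $\sum|\beta_j-\beta_j^R|\to0$ in probability as $n\to\infty$ and then $R\to\infty$.*

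*(c) For every accurate sequence, $\sum|\operatorname{AMIE}_j(f_n)-\beta_j|\to0$ in probability.*

*Proof.* The number of terms and the norms of the corresponding rows of $I-W$ are tight. Also $\mathbb E\|e\|^2\le\mathbb E\operatorname{Var}(Y)\le e^\kappa$, since the symmetric signs remove all cross terms between directed paths. Now (5) gives (a).

For (b), it suffices to show that $\mathbb E\|e-e^R\|^2\to0$. Let $\nu_n$ be the expected eigenvalue counting measure of $K$, divided by $n$. We claim that
$$\sup_n\int\big(x^{-2}+xe^{2\sqrt x}\big)\,d\nu_n<\infty.\tag{7}$$

First, $\operatorname{tr}K^{-2}\le\operatorname{tr}\Sigma^2$, which is a sum over quadruples of directed paths with connected union. A given set of $s$ nodes is the union of at most $16^s$ quadruples, since a directed path is determined by its nodes. Each quadruple needs at least $s-1$ edges. Thus
$$\mathbb E\operatorname{tr}\Sigma^2\le\sum_{s\ge1}\frac{n^s}{s!}16^s(1+Bw)^{4s}(c/n)^{s-1}=O(n).$$
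Second, zeroing the rows and columns of $W$ at nodes of degree above $s$ leaves a matrix of norm at most $Bws$. The change has rank at most twice the number of those nodes. Hence $\nu_n(\sqrt x>1+Bws)\le2c^s/s!$. This proves (7).

The vector $e^R$ is the orthogonal projection of $e$ onto the span of the rows of $M$ indexed by hidden nodes within distance $R$. For a polynomial $P$, the vector $P(K)b_H$ is supported within distance $1+2\deg P$. The entries of $b$ are independent and centred, have variance $\kappa/n$, and are independent of $K$. So for $R\ge1+2\deg P$,
$$\mathbb E\|e-e^R\|^2\le\mathbb E\|M^\top(K^{-1}-P(K))b_H\|^2=\kappa\int x\big(x^{-1}-P(x)\big)^2d\nu_n.$$
By A4, choose $P$ with $|P(x)-1/\max(x,\eta)|\le\eta e^{\sqrt x}$. The integrand is then at most $2\eta x^{-2}+2\eta^2xe^{2\sqrt x}$. By (7), letting $\eta\to0$ proves (b).

For (c), a unit shift of feature $j$ has a Gaussian likelihood ratio with second moment $e^{s_j}$, where
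$$s_j=1/\operatorname{Var}(X_j\mid X_{O\setminus j})\le1/\operatorname{Var}(X_j\mid X_{V\setminus j})=1+\sum_{v\in V}w_{jv}^2.$$
By Cauchy–Schwarz, $|\operatorname{AMIE}_j(f_n)-\beta_j|\le\|f_n-f^*\|_{L^2}\,e^{s_j/2}$. The $s_j$ are tight on the ball, which proves (c). ∎

### B.6 Proof of Theorem 2

Take $\gamma=p$. The constants below do not depend on $k$ or on large $c$.

**A lower bound.** Let $Z_k$ be the weighted count in $\mathbb T$ of plain $k$-edge paths from $Y$ to features. Let $Z_k'$ be the same sum with each term multiplied by $D(\pi)$. By (4),
$$\mathbb EZ_k=pc^k(\mathcal T^{k-1}g)_\uparrow(0)\ge C^{-1}(c/\lambda^*)^k,\qquad\frac{\operatorname{Var}Z_k}{(\mathbb EZ_k)^2}\le\frac Cc.\tag{8}$$

A directed path meeting $\pi$ consists of a piece entering $\pi$, a segment of $\pi$, and a piece leaving $\pi$. Any of these may be trivial. Given $\pi$, the entering pieces and the leaving pieces each have expected total squared weight at most $e^\kappa$, and they are independent. Summing over the first node on $\pi$ gives
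$$\mathbb E[D(\pi)\mid\pi]\le(k+1)\Big(e^{2\kappa}\Big(1+2\sum_{i\ge1}(Bw)^{2i}\Big)-1\Big)\le Ck\kappa.$$
Hence
$$\mathbb EZ_k'\le Ck\kappa\,\mathbb EZ_k.\tag{9}$$

Apply Lemma 4 to $\beta^R$, and then A2 and Lemma 5(b,c). For every accurate sequence, the mass at the endpoints of plain $k$-edge paths is, as $n\to\infty$, stochastically at least
$$w^k\sum_\pi e^{-D(\pi)}\prod_{e\in\pi}|\xi_e|\ \ge\ w^kZ_ke^{-Z_k'/Z_k}.\tag{10}$$
The last step is Jensen's inequality. The bound holds jointly for finitely many $k$, and separately for paths with and without colliders.

**Proof of (b).** Let $c$ be large. By (8) and (9), for each $k$, with probability at least $1-\epsilon$,
$$Z_k\ge\tfrac12\mathbb EZ_k\qquad\text{and}\qquad Z_k'\le(2Ck\kappa/\epsilon)\,\mathbb EZ_k.$$
On this event, (10) is at least
$$\frac1{2C}\left(\frac{cw}{\lambda^*}\,e^{-4C\kappa/\epsilon}\right)^k.$$
The base exceeds one for large $c$. Indeed, if $\lambda<\infty$ then $\kappa\to0$, and if $\lambda=\infty$ then $\kappa$ is bounded while $cw\to\infty$.

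Since $k$ is arbitrary, $\liminf_n\Pr(\mu_{f_n}(O)>x)\ge1-\epsilon$ for every $x$. By A2 and Lemma 5(a,c), $\mu_{f_n}(S)$ is tight. This proves (b).

**Proof of (a): lower bounds.** Now $\kappa\to0$. Put
$$m_k=p\lambda^k(\mathcal T^{k-1}g)_\uparrow(0),\qquad m_k^0=p(2q)^{k-1}\lambda^k/k!.$$
Here $m_k^0$ is the part of $m_k$ due to treks: the highest of the $k$ positions is the top of the trek, and each other position lies on one of its two legs.

Whp the endpoint of a plain path of bounded length is in $L$ exactly when the path has no collider. In the double limit, (8)–(10) therefore give, in probability,
$$\mu_{f_n}(L)\ge\sum_km_k^0-o(1),\qquad\mu_{f_n}(O\setminus L)\ge\sum_k(m_k-m_k^0)-o(1).\tag{11}$$

**The matching upper bound.** We must now control routes of every length in the finite graph. Condition on $H$. We may assume that the positions of hidden and observed nodes have asymptotic densities $q$ and $p$, since this holds with uniform error $o(1)$ whp.

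Fix a possible route with $k$ steps along edges of $G$, and let $Q$ be $Q_\uparrow$ or $Q_\downarrow$. Then $|Q|\le k$. By Cauchy–Binet, $\det\Sigma_{QQ}=\sum_R(\det N_{RQ})^2$. Distinct disjoint path systems into $Q$ have distinct edge sets. By A3, averaging over the weight signs thus turns $\det\Sigma_{QQ}$ into the sum of $\prod w_e^2$ over these systems.

Condition on the presence and magnitudes of the edges of the route. At most two of them enter any hidden node. The expected total squared weight entering that node is therefore at most $\kappa'=\kappa+2B^2w^2$, which tends to zero. The edges within a system are distinct, so their expectations multiply. Dropping disjointness and using Lemma 3, we get
$$\mathbb E\big[\,|\Delta(\pi)|/\Delta\ \big|\ H,\text{ magnitudes on }\pi\big]\le(1-\kappa')^{-k}.$$
By (6),
$$\mathbb E[\mu_{f^*}(O)\mid H]\le\sum_k(1-\kappa')^{-k}r_k,\tag{12}$$
where $r_k$ is the expected total absolute weight of $k$-step routes.

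Build a route one step at a time. A step along a new edge contributes $cw/n$ for each possible target. A step along a previously used edge has at most four choices, each contributing at most $Bw$. On continuous test functions, a non-final step is therefore bounded by $cw\mathcal T$ plus a uniform error $O(w)+o_n(1)$. The final step is bounded by $cwpg$ plus such an error. In particular, $\limsup r_k\le m_k$ for fixed $k$ in the double limit.

For a bound uniform in $k$, choose $\lambda'\in(\lambda,\lambda^*)$ and put $\vartheta=\lambda/\lambda'$. The series $\psi=\sum_{i\ge0}(\lambda'\mathcal T)^i\mathbf 1$ converges uniformly, by Lemma 2 and $\mathcal T\mathbf 1\le2g$. It satisfies $\psi\ge1$ and
$$\lambda\mathcal T\psi=\vartheta\psi-\vartheta\mathbf 1.$$
For large $c$ and then large $n$, the slack $\vartheta$ absorbs the one-step errors. Induction on the number of remaining steps gives $r_k\le C\vartheta^k$ for all $k$.

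By dominated convergence, the upper limit of (12) is at most $\sum_km_k$. Together with (11), this shows that
$$\mu_{f^*}(O)\to\sum_km_k,\qquad\mu_{f^*}(L)\to\sum_km_k^0=\frac{p(e^{2q\lambda}-1)}{2q}$$
in probability. For any accurate sequence, Lemma 5(c) gives $\mu_{f_n}(L)-\mu_{f^*}(L)\to0$. So (11) gives the stated bound on its share.

**Summing the series.** The pair $\Phi=\sum_{k\ge1}p\lambda^k\mathcal T^{k-1}g$ satisfies $\Phi=p\lambda g+\lambda\mathcal T\Phi$. In the variable $r=\lambda t$,
$$\Phi_\uparrow'=-p-q(\Phi_\uparrow+\Phi_\downarrow),\qquad\Phi_\downarrow'=p+p\Phi_\uparrow+q\Phi_\downarrow,\qquad\Phi_\downarrow(0)=\Phi_\uparrow(\lambda)=0.$$
Hence $\Phi_\uparrow''=-\omega^2\Phi_\uparrow$. With $x=\Phi_\uparrow(0)=\sum_km_k$, this gives
$$\Phi_\uparrow(r)=x\cos(\omega r)-(p+qx)\frac{\sin(\omega r)}{\omega}.$$
The condition at $r=\lambda$ yields $x=p/(\omega\cot(\omega\lambda)-q)$. ∎

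### B.7 Proof of Theorem 3

Put $A_1=\operatorname{An}(Y)$, $A_2=\operatorname{De}(A_1)$ and $A_3=\operatorname{An}(A_2)$. Discover these sets in three phases, testing only pairs consisting of a found node and a node not yet found. The successful tests form a spanning tree of $A_3$, and untested pairs remain independent. Hence
$$\Pr(G[A_3]\text{ is not a tree})\le\frac{c}{2n}\,\mathbb E|A_3|^2.$$

Scan the possible ancestors, or descendants, of one node in order. A set of current size $s$ gains the next node with probability at most $sc/n$. So the expectation of $s(s+1)$ grows by a factor of at most $1+2c/n$ per node, and the final second moment is at most $2e^{2c}$. Earlier failed tests only remove edges. By Minkowski's inequality, each phase multiplies the second moment of the size of the found set by at most $2e^{2c}$. Thus $\mathbb E|A_3|^2\le8e^{6c}$, which gives the stated probability.

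Assume $G[A_3]$ is a tree. It is ancestral and contains every trek from $Y$. All separations among $S\cup\{Y\}$ can therefore be read from it, whatever the hidden set.

**(a)** Features outside $S_0$ are unused. If $j\in S_0\setminus L$, its unique path to $Y$ is a trek with an observed interior node $z$. So $Y\perp X_j\mid X_z$. If also $Y\perp X_z$, then $Y\perp X_j$, a contradiction. Hence $z\in S_0$, and $S_0\setminus j$ blocks the path. It follows that $f^0=\mathbb E[Y\mid X_{S_0\cap L}]$.

**(b)** Let $j$ be an observed parent of $Y$. The path to $Y$ from any other linked feature avoids $j$. The path from that feature to $j$ therefore has $Y$ as a collider, and $X_j\perp X_{L\setminus j}$. Averaging $f^0$ gives
$$\operatorname{AMIE}_j(f^0)=\mathbb E[Y\mid X_j=1]-\mathbb E[Y\mid X_j=0],$$
where both sides vanish if $j\notin S_0$. There is no back-door path from $j$ to $Y$ in $G[A_3]$, so this is the interventional contrast.

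**(c)** Faithfulness gives $S_0=S\supseteq L$. A trek with hidden interior cannot be blocked by features, so Lemma 1 applies with $J=S$. ∎

## Appendix C: Related work

**Model explanation.** The definition of AMIE, the activator and proxy viewpoint, and the test after fitting are due to Cheng et al. [1]. Our proofs do not use their theorems. Haufe et al. [2] and Wilming et al. [3] showed that optimal models and their explanations can weight suppressors. Martin and Haufe [4] remove such attributions using a known causal graph without hidden confounders. Theorem 2 quantifies the phenomenon in large networks, for all accurate models at once.

Screening before multivariate fitting is an old idea. Wu and Viallon [5] recently analysed it as a guard against collider bias in signatures of an exposure. What Theorem 3 adds is exact recovery of the linked set and of the effects of observed direct causes, uniformly over hidden sets.

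**Random graphical models.** The description (3) of the Markov blanket is classical [11, 18]. The closest probabilistic result we know is by Chandrasekher, El Alaoui and Montanari [6], who bound Markov blankets under random missingness in bounded-degree undirected models by comparison with site percolation. Theorem 1 locates the exact transition for random DAGs, where observed colliders transmit dependence. Chen, Drton and Shojaie [7] use local separation to learn graphs with latent variables. Reisach et al. [8] study the sets $\operatorname{De}(\operatorname{An}(v))$ in fully observed random DAGs.

**Techniques.** Sprinkling [17], walk and trek expansions [14, 15, 19], and local approximation of posteriors on sparse graphs [20] are established tools. To our knowledge, the thresholds $c^*$ and $\lambda^*$, the formula for $\rho$, and the resulting limit on all accurate models are new.
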